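\documentclass[10pt]{elsarticle}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem*{propA}{Proposition A.1}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\FX}{\bm{\mathcal{X}}}
\newcommand{\SX}{\overline{\mathcal{X}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lf}{L_{\mathbf f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ag}{{\textstyle\int}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Approximation Theorem for\\ Nonatomic Aggregative Games with Infinitely Many Types}
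\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Jacquot and Wan on the approximation of variational Wardrop equilibria by symmetric equilibria of games with finitely many types. One separation argument in the space of aggregates replaces the five lemmas of the original proof, and yields the same error bounds with a slightly smaller constant. Without coupling constraints, the theorem is obtained as originally stated. With coupling constraints, the original statement omits a qualification condition and is false without it, as a two-period example shows. We prove the theorem under this condition, which we show to be necessary and sufficient for every approximating sequence to be eventually feasible.
\end{abstract}
\end{frontmatter}

\section{Introduction}

We revisit the main result of Jacquot and Wan \cite[Theorem 3.1]{JW19}. It bounds the distance between a variational Wardrop equilibrium (VWE) of a game with a continuum of heterogeneous players and a symmetric VWE (SVWE) of a nearby game with finitely many types. We derive it from one lemma and one inequality.

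\paragraph{A motivating example}
Households choose an afternoon consumption $x_1$ and an evening consumption $x_2\geq x_1$, while a ramping limit of the grid imposes $X_2-X_1\leq\sigma$ on their mean consumption $X$. The operator computes an equilibrium from a model in which these constraints are slightly inaccurate.

If $\sigma>0$, a small violation of the constraints can be repaired by a small change of behavior, and the computed equilibrium is close to the true one. If $\sigma=0$, the feasible aggregates form a segment. An arbitrarily small tilt of the ramping constraint may then leave only one endpoint of this segment, far from the true equilibrium. The two cases differ in whether the origin is interior to the set of differences between attainable aggregates and permitted aggregates. Our proof works with this set of differences.

\paragraph{Main results}
Theorem~\ref{thm:main} gives all the conclusions of \cite[Theorem 3.1]{JW19}: convergence of aggregates, convergence of profiles, and the corresponding error bounds, with or without aggregative constraints. The factor $4\Lf+1$ of the original bounds becomes $4\Lf$.

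In the constrained case we use one hypothesis that is not stated in \cite{JW19}, Assumption~\ref{as:cq}: the set of attainable aggregates and the constraint set have a common relative interior point. Section~\ref{sec:example} gives a game that satisfies every hypothesis of \cite{JW19} and in which the equilibria do not converge, so a correction is unavoidable. Proposition~A.1 shows that whenever Assumption~\ref{as:cq} fails, some arbitrarily accurate approximating games have no equilibrium at all. It also shows that, for a constraint set with nonempty interior and more than one feasible aggregate, Assumption~\ref{as:cq} is \emph{equivalent} to the convergence asserted in \cite{JW19}.

\paragraph{Related work}
The proof in \cite{JW19} follows the scheme of the earlier paper \cite{JW18}. It shows that points far from the relative boundary of a set remain in the perturbed set, successively for action sets, aggregate sets, constraint sets and their intersections. It then builds a profile that is far from all these boundaries, and passes between the two games by averaging and projection \cite[Lemmas 3.1--3.5]{JW19}. Jacquot, Wan, Beaude and Oudjane \cite[Lemmas 2--4]{JWBO} use the same method for finitely many players and a fixed constraint. We know of no other proof. All our statements about \cite{JW19} concern the arXiv text of June 2019; we have not consulted the later journal version.

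Two changes shorten the argument. First, we study the difference of the aggregate set and the constraint set instead of their intersection, so that no distance to a boundary has to be tracked. Second, we never use the symmetry of the SVWE. The two games then play the same role, one argument handles both directions of the comparison, and no averaging is needed.

The ingredients are classical. The stability of intersections of convex sets under an interiority condition, proved by taking convex combinations, goes back to Moreau \cite{Mor75} and Robinson \cite{Rob76}; see also \cite{MB81,AP90}. Our use of separation is a variant of R{\aa}dstr\"om's cancellation lemma \cite{Rad52}. The last step tests each variational inequality at a point close to the solution of the other. This is also the last step in \cite{JW19}, and it is standard since Mosco \cite{Mos69} and Falk \cite{Fal74}.

\paragraph{Structure}
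Section~\ref{sec:model} recalls the model. Section~\ref{sec:approx} states and proves the theorem. Section~\ref{sec:example} returns to the example above, and \ref{app:nec} discusses the necessity of Assumption~\ref{as:cq}. The proof of the theorem depends on neither of these last two parts.

\paragraph{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\R^T$, and add a subscript $2$ for those of $L^2([0,1],\R^T)$. For $x$ in the latter space, $\ag x=\int_0^1x_\theta\,\mathrm d\theta$, so that $\|\ag x\|\leq\|x\|_2$. The symbols $B_r(u)$, $d_H$, $\spa$, $\conv$ and $\ri$ denote the closed ball, the Hausdorff distance, the linear span, the convex hull and the interior relative to the affine hull. We put $C-C'=\{c-c':c\in C,\ c'\in C'\}$. A point is \emph{within $r$} of a set if it is at distance at most $r$ from some point of that set. The points within $r$ of a convex set form a convex set.

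\section{Games, Coupling Constraints and Equilibria}\label{sec:model}

\subsection{The nonatomic game}

In the game $G$, the players form the interval $\Theta=[0,1]$ with Lebesgue measure. Player $\theta$ picks an action $x_\theta\in\X_\theta\subset\R^T$ and pays $f_\theta(x_\theta,\ag x)$. The sets of profiles and of aggregates are
\[
\FX=\{x\in L^2([0,1],\R^T): x_\theta\in\X_\theta\text{ for a.e. }\theta\},\qquad \SX=\{\ag x:x\in\FX\}.
\]
All action sets considered lie in a compact convex set $\M$, which in \cite{JW19} is the cube $[0,R+1]^T$. Assumptions~\ref{as:sets}--\ref{as:int} are those of \cite{JW19}, with the same numbers.

\begin{assumption}\label{as:sets}
Each $\X_\theta$ is a nonempty compact convex subset of a fixed ball $B_R(0)$.
\end{assumption}

\begin{assumption}\label{as:meas}
The graph of $\theta\mapsto\X_\theta$ is Borel, and $(\theta,u)\mapsto f_\theta(u,Y)$ is measurable for every $Y$.
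\end{assumption}

\begin{assumption}\label{as:cost}
On a neighborhood of $\M^2$, each $f_\theta$ is continuous, and $f_\theta(\cdot,Y)$ is convex and differentiable for $Y\in\M$. There is a constant $\Lf$ such that $\|\nabla_1f_\theta\|\leq\Lf$ on $\M^2$ for all $\theta$.
\end{assumption}

\begin{assumption}\label{as:cont}
On $\M^2$, each gradient $\nabla_1f_\theta(u,Y)$ is continuous in $Y$.
\end{assumption}

For a measurable $x:\Theta\to\M$, put $g_x(\theta)=\nabla_1f_\theta(x_\theta,\ag x)$. This function is measurable, being a limit of difference quotients, and $\|g_x\|_2\leq\Lf$. Our proof uses nothing else from Assumptions~\ref{as:cost} and~\ref{as:cont}.

\begin{definition}[Strong monotonicity]\label{def:mono}
The game $G$ is \emph{strongly monotone} with modulus $\alpha>0$, respectively \emph{aggregatively strongly monotone} with modulus $\beta>0$, if for all measurable $x,y:\Theta\to\M$,
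\[
\langle g_x-g_y,x-y\rangle_2\geq\alpha\|x-y\|_2^2,\qquad\text{respectively}\qquad
\langle g_x-g_y,x-y\rangle_2\geq\beta\|\ag x-\ag y\|^2 .
\]
\end{definition}

\subsection{Variational and symmetric equilibria}

Let $A\subset\R^T$ be a compact convex set that meets $\SX$. The \emph{feasible} profiles of the constrained game $G(A)$ are the elements of $\FX(A)=\{x\in\FX:\ag x\in A\}$.

\begin{definition}[VWE and SVWE]
A \emph{VWE} of $G(A)$ is a profile $x^*\in\FX(A)$ such that
\begin{equation}\label{eq:vi}
\langle g_{x^*},x^*-y\rangle_2\leq0\qquad\text{for all }y\in\FX(A).
\end{equation}
Without aggregative constraint, $\FX(A)$ is replaced by $\FX$. In a game with finitely many \emph{types} $(\X_\theta,f_\theta)$, an \emph{SVWE} is a VWE in which players of the same type choose the same action.
\end{definition}

\begin{remark}
In computations, an SVWE is found by restricting \eqref{eq:vi} to symmetric $y$. This defines the same notion. Indeed, $g_{x^*}$ is then constant on each type, so replacing $y$ by its mean on each type preserves both feasibility and the left side of \eqref{eq:vi}.
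\end{remark}

\section{Approximation by Games with Finitely Many Types}\label{sec:approx}

\subsection{Approximating sequences}

For each $\nu\geq1$, split $\Theta$, up to a null set, into finitely many sets $\Theta_i^\nu$ of positive measure. In the game $G^\nu(A^\nu)$, the players of $\Theta_i^\nu$ share a nonempty compact convex action set $\X_i^\nu$ and a cost $f_i^\nu$ as in Assumptions~\ref{as:cost} and~\ref{as:cont}. The constraint set $A^\nu$ is nonempty, compact and convex. We define $\FX^\nu$, $\SX^\nu$ and $\FX^\nu(A^\nu)$ as for $G(A)$. In particular, the profiles in $\FX^\nu$ need not be symmetric.

\begin{definition}[Approximating sequence, \cite{JW19}]\label{def:seq}
The games $G^\nu(A^\nu)$ form an \emph{approximating sequence} for $G(A)$ if:
\begin{enumerate}[i)]
\item $\delta^\nu=\max_i\sup_{\theta\in\Theta_i^\nu}d_H(\X_\theta,\X_i^\nu)$ tends to $0$, and $\spa\X_i^\nu=\spa\X_\theta$ for $\theta\in\Theta_i^\nu$;
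\item $d^\nu=\max_i\sup_{\theta\in\Theta_i^\nu}\sup_{\M^2}\|\nabla_1f_i^\nu-\nabla_1f_\theta\|$ tends to $0$;
\item $D^\nu=d_H(A^\nu,A)$ tends to $0$, and $\spa A^\nu=\spa A$.
\end{enumerate}
\end{definition}

The constrained case involves two more assumptions. The first is the requirement of \cite{JW19} that some profile keep a uniform distance from the boundary of $\X_\theta$ in $\spa\X_\theta$. The second is the qualification condition missing from that paper.

\begin{assumption}\label{as:int}
For some $\eta>0$ and $\bar x\in\FX$, one has $B_\eta(\bar x_\theta)\cap\spa\X_\theta\subset\X_\theta$ for a.e.\ $\theta$.
\end{assumption}

\begin{assumption}\label{as:cq}
$0\in\ri(\SX-A)$.
\end{assumption}

Assumption~\ref{as:cq} is equivalent to $\ri\SX\cap\ri A\neq\emptyset$ \cite[Corollary 6.6.2]{Roc70}. It allows us to fix $\rho\in(0,\frac12]$, depending only on $\SX$ and $A$, such that
\begin{equation}\label{eq:rho}
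E\cap B_{2\rho}(0)\subset\SX-A,\qquad\text{where }E=\spa(\SX-A).
\end{equation}

\subsection{Convergence of profiles and of aggregates}

\begin{theorem}[Convergence of SVWE to VWE]\label{thm:main}
Under Assumptions~\ref{as:sets}--\ref{as:cq}, consider an approximating sequence for $G(A)$. Let $x^*$ be a VWE of $G(A)$ and $\hat x^\nu$ an SVWE of $G^\nu(A^\nu)$, with aggregates $X^*$ and $\hat X^\nu$. Put $K_A=(R+1)/\rho$ and
\[
\Omega^\nu=4\Lf K_A\max(D^\nu,\delta^\nu)+(2R+1)\,d^\nu .
\]
\begin{enumerate}[i)]
\item If $G$ is aggregatively strongly monotone with modulus $\beta$, then $\|\hat X^\nu-X^*\|^2\leq\Omega^\nu/\beta$ whenever $\max(D^\nu,\delta^\nu)<\rho$. In particular, $\hat X^\nu\to X^*$.
\item If $G$ is strongly monotone with modulus $\alpha$, then $\|\hat x^\nu-x^*\|_2^2\leq\Omega^\nu/\alpha$ whenever $\max(D^\nu,\delta^\nu)<\rho$. In particular, $\hat x^\nu\to x^*$ in $L^2$.
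\end{enumerate}
Without aggregative constraints, Assumptions~\ref{as:int} and~\ref{as:cq} are not needed, and i) and ii) hold with $\rho=\frac12$, with $K_A$ replaced by $\frac12$ and with $D^\nu$ replaced by $0$.
\end{theorem}

The bounds in \cite{JW19} are written with a constant $M$. This is the radius $R$, which was called $M$ in \cite{JW18}.

The proof relies on two textbook results.
\begin{itemize}
\item \emph{Selection} \cite{Aum69}. A correspondence from $[0,1]$ to $\R^T$ with nonempty values and measurable graph has a measurable selection, defined almost everywhere.
\item \emph{Separation} \cite[Theorem 11.3]{Roc70}. If $C$ is a nonempty convex subset of a subspace $E$ of $\R^T$ and $0\notin\ri C$, there is a unit vector $p\in E$ such that $\langle p,\cdot\rangle$ is nonnegative and not identically zero on $C$.
\end{itemize}

Fix $\nu$ with $\max(D^\nu,\delta^\nu)<\rho$, and write $\delta,d,D,\hat x$ for $\delta^\nu,d^\nu,D^\nu,\hat x^\nu$. All actions of both games have norm at most $R+\delta\leq R+\frac12$, so
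\begin{equation}\label{eq:diam}
\|x-y\|_2\leq2R+1\qquad\text{for all }x,y\in\FX\cup\FX^\nu .
\end{equation}
If $x$ is a profile of one game and $\X'_\theta$ are the action sets of the other, then $\theta\mapsto\X'_\theta\cap B_\delta(x_\theta)$ has a measurable graph and almost everywhere nonempty values. By selection,
\begin{equation}\label{eq:near}
\text{every profile in one of the sets $\FX$, $\FX^\nu$ is within $\delta$ of the other set.}
\end{equation}
The following lemma extends \eqref{eq:near} to feasible profiles.

\begin{lemma}[The feasible sets are close]\label{lem:close}
Let $\max(D,\delta)<\eps<\rho$. Every profile in one of the sets $\FX(A)$, $\FX^\nu(A^\nu)$ is within $2K_A\eps$ of the other set.
\end{lemma}

\begin{proof}
We first check that $E$ contains $\SX$, $\SX^\nu$, $A$ and $A^\nu$. A profile $y$ of either game is bounded and satisfies $y_\theta\in\spa\X_\theta$ a.e. By Assumption~\ref{as:int}, $\bar x+sy\in\FX$ for some $s>0$, hence $s\ag y\in\SX-\SX\subset E$. Thus $E$ contains $\SX$ and $\SX^\nu$. As it contains $\SX-A$, it also contains $A$, and therefore $A^\nu\subset\spa A$.

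Now let $x$ be feasible in one game, and let $\FX'$ and $A'$ be the profile set and the constraint set of the other. We must show that $0$ belongs to
\[
C=\{\ag y-a\ :\ y\in\FX',\ \|y-x\|_2\leq2K_A\eps,\ a\in A'\}.
\]
This is a convex subset of $E$, nonempty by \eqref{eq:near}. If $0\notin C$, separation gives a unit vector $p\in E$ with $\langle p,\cdot\rangle\geq0$ on $C$. By \eqref{eq:rho}, there are $z\in\FX$ and $b\in A$ with $\ag z-b=-2\rho p$.

Put $t=\eps/\rho\in(0,1)$. Both $x$ and $z$ are within $\delta$ of $\FX'$, and both $\ag x$ and $b$ are within $D$ of $A'$. By convexity, there are $y\in\FX'$ and $a\in A'$ with
\[
\|y-(1-t)x-tz\|_2\leq\delta,\qquad\|a-(1-t)\ag x-tb\|\leq D .
\]
By \eqref{eq:diam} and $\delta\leq t$, we have $\|y-x\|_2\leq\delta+t(2R+1)\leq2t(R+1)=2K_A\eps$. Hence $\ag y-a\in C$. But
\[
\langle p,\ag y-a\rangle\leq t\langle p,\ag z-b\rangle+\delta+D=-2\eps+\delta+D<0,
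\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $y\in\FX(A)$ and $w\in\FX^\nu(A^\nu)$ with $\|y-\hat x\|_2\leq\kappa$ and $\|w-x^*\|_2\leq\kappa$. By Lemma~\ref{lem:close}, this is possible with $\kappa=2K_A\eps$ for every $\eps\in(\max(D,\delta),\rho)$. Without aggregative constraints, it is possible with $\kappa=\delta$, by \eqref{eq:near} alone.

Let $h(\theta)=\nabla_1f_i^\nu(\hat x_\theta,\ag\hat x)$ for $\theta\in\Theta_i^\nu$, so that $\|g_{\hat x}-h\|_2\leq d$. The equilibrium conditions \eqref{eq:vi} of the two games give $\langle g_{x^*},x^*-y\rangle_2\leq0$ and $\langle h,\hat x-w\rangle_2\leq0$. Using these two inequalities and then \eqref{eq:diam},
\begin{align*}
\langle g_{x^*}-g_{\hat x},\,x^*-\hat x\rangle_2
&\leq\langle g_{x^*},y-\hat x\rangle_2+\langle g_{\hat x},w-x^*\rangle_2+\langle g_{\hat x}-h,\hat x-w\rangle_2\\
&\leq2\Lf\,\kappa+(2R+1)\,d .
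\end{align*}
Without aggregative constraints, the right side equals $\Omega^\nu$. With them, it tends to $\Omega^\nu$ as $\eps$ decreases to $\max(D,\delta)$. By Definition~\ref{def:mono}, the left side is at least $\beta\|\hat X^\nu-X^*\|^2$ in case i) and at least $\alpha\|\hat x-x^*\|_2^2$ in case ii). This proves the bounds, and convergence follows since $\Omega^\nu\to0$.
\end{proof}

\begin{remark}\label{rem:span}
Assumption~\ref{as:int} and the span conditions of Definition~\ref{def:seq} are used only in the first paragraph of the proof of Lemma~\ref{lem:close}. They can therefore be dropped when $E=\R^T$. For instance, if $\SX$ meets the interior of $A$, then $E=\R^T$ and Assumption~\ref{as:cq} holds, so the theorem is valid under Assumptions~\ref{as:sets}--\ref{as:cont} alone.
\end{remark}

\section{Illustration on a Ramping Constraint}\label{sec:example}

We return to the households of the introduction. Let $T=2$, $R=2$, $\M=[0,3]^2$ and, for all $\theta$,
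\[
\X_\theta=\Delta=\{u\in[0,1]^2:u_1\leq u_2\},\qquad f_\theta(u,Y)=\tfrac12\|u\|^2,\qquad A=\{X\in[0,1]^2:X_2-X_1\leq\sigma\}.
\]
Assumptions~\ref{as:sets}--\ref{as:int} hold and $\SX=\Delta$. Since $g_x=x$, the game is strongly and aggregatively strongly monotone, with $\alpha=\beta=1$. For every $\sigma\geq0$, its VWE is $x^*=0$. If $\sigma>0$, then $\Delta$ meets the interior of $A$ and Theorem~\ref{thm:main} applies.

Now take $\sigma=0$. Then $A=\conv\{(0,0),(1,0),(1,1)\}$, and $\SX\cap A$ is the segment from $(0,0)$ to $(1,1)$. This segment is not a point and has a nonempty relative interior, as required in \cite[Remark 3.2]{JW19}. Let $G^\nu=G$, which has a single type, and
\[
A^\nu=\conv\{(\tfrac1{2\nu},0),\,(1,0),\,(1,1)\}.
\]
We have $\delta^\nu=d^\nu=0$ and $D^\nu\leq\frac1{2\nu}$, and the sets $\Delta$, $A$, $A^\nu$ all span $\R^2$. So this is an approximating sequence. On $A^\nu$, one has $X_1>X_2$ except at $(1,1)$, hence $\SX^\nu\cap A^\nu=\{(1,1)\}$. The SVWE of $G^\nu(A^\nu)$ is therefore the constant profile $(1,1)$, and
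\[
\|\hat X^\nu-X^*\|^2=\|\hat x^\nu-x^*\|_2^2=2\qquad\text{for all }\nu .
\]
Both conclusions of \cite[Theorem 3.1]{JW19} thus fail, whatever the value of $\rho$. The step of the original proof that breaks down is \cite[Lemma 3.3 iv)]{JW19}: the midpoint of $\SX\cap A$ is far from the relative boundary of this segment, yet it belongs to none of the sets $\SX^\nu\cap A^\nu$.

\section{Conclusion}

The approximation theorem reduces to the fact that the feasible sets of the two games are close in $L^2$. Since the coupling constraint involves only the aggregate, this fact follows from one separation argument in $\R^T$. The argument also identifies the constant $\rho$: any number in $(0,\frac12]$ will do, provided that $\SX-A$ contains the ball of radius $2\rho$ about the origin in its span. In particular, the error bound does not depend on the margin $\eta$ of the individual action sets.

\appendix
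\section{On the Necessity of the Qualification Condition}\label{app:nec}

Under Assumptions~\ref{as:sets}--\ref{as:cq}, Lemma~\ref{lem:close} shows that $\FX^\nu(A^\nu)\neq\emptyset$ for large $\nu$, along every approximating sequence. Part i) below is the converse. Part ii) shows that Assumption~\ref{as:cq} cannot be avoided by requiring the approximating games to be feasible.

\begin{propA}
Suppose that $G(A)$ satisfies Assumptions~\ref{as:sets}--\ref{as:int} and has an approximating sequence, but violates Assumption~\ref{as:cq}.
\begin{enumerate}[i)]
\item There is an approximating sequence with $\FX^\nu(A^\nu)=\emptyset$ for all large $\nu$.
\item If $A$ has nonempty interior, then for every $Y\in\SX\cap A$ there is an approximating sequence for which the sets $\SX^\nu\cap A^\nu$ contain $Y$ and converge to $\{Y\}$ in Hausdorff distance.
\end{enumerate}
\end{propA}

\begin{proof}
By separation, there is a unit vector $p$ such that $\langle p,\cdot\rangle$ is nonnegative and not identically zero on $\SX-A$. We modify the sets of a given approximating sequence, keeping its partitions and costs. Write $\delta=\delta^\nu$ and $t=\min(\frac12,\sqrt\delta+\frac1\nu)$, so that $t\to0$ and $\delta/t\to0$.

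i) Choose $z\in\FX$ and $b\in A$ with $\gamma=\langle p,\ag z-b\rangle>0$. By \eqref{eq:near}, there is $z'\in\FX^\nu$ with $\|z'-z\|_2\leq\delta$. Let $z_i\in\X_i^\nu$ be the mean of $z'$ on $\Theta_i^\nu$. Replace $\X_i^\nu$ by $(1-t)\X_i^\nu+tz_i$, and $A^\nu$ by $(1-t)A+tb$. These contractions of $\X_i^\nu$ and $A$ preserve affine hulls, hence spans, and move points by $O(t)$. So the new games form an approximating sequence. The difference of the new aggregate set and the new constraint set is
\[
(1-t)(\SX^\nu-A)+t(\ag z'-b).
\]
Every point of $\SX^\nu$ is within $\delta$ of $\SX$, by \eqref{eq:near}. On the displayed set we therefore have $\langle p,\cdot\rangle\geq-(1-t)\delta+t(\gamma-\delta)=t\gamma-\delta$. This is positive for large $\nu$, so the set does not contain $0$.

ii) Let $b$ be an interior point of $A$. Since $\langle p,Y-a\rangle\geq0$ for all $a\in A$, we have $\gamma=\langle p,Y-b\rangle>0$. Write $Y=\ag y$ with $y\in\FX$. The mean $y_i$ of $y$ on $\Theta_i^\nu$ lies in $\spa\X_i^\nu$ and is within $\delta$ of $\X_i^\nu$. Replace $\X_i^\nu$ by $\conv(\X_i^\nu\cup\{y_i\})$, and $A^\nu$ by $\conv(A_t\cup\{Y\})$, where $A_t=(1-t)A+tb$. The new games form an approximating sequence, their action sets are at Hausdorff distance at most $2\delta$ from those of $G$, and $Y$ is a feasible aggregate in each of them.

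Any feasible aggregate of a new game is within $2\delta$ of $\SX$, and has the form $X=(1-s)Y+sa$ with $a\in A_t$ and $s\in[0,1]$. Since $Y\in\SX\cap A$, it follows that
\[
-2\delta\leq\langle p,X-Y\rangle=s\langle p,a-Y\rangle\leq-st\gamma .
\]
Hence $\|X-Y\|\leq s\operatorname{diam}A\leq2\delta\operatorname{diam}A/(t\gamma)$, which tends to $0$.
\end{proof}

The games in ii) are feasible, so they have SVWEs \cite[Proposition 2.3]{JW19}. Unless $\SX\cap A$ is a single point, a case set aside in \cite[Remark 3.2]{JW19}, we may take $Y\neq X^*$. These SVWEs then converge to the VWE neither in aggregate nor in profile.

\end{document}
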